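\documentclass[conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathrm{M}}

\title{\LARGE \bf The Limits of Peak Pricing: Which Convex Measures of Peak Demand a Forecast-Independent Tariff Can Minimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demand charges are meant to lower the peak load on the grid, but they are fixed before consumers form the forecasts they act on. Shah and Marden showed that neither \emph{anytime} nor \emph{coincident} peak pricing is better for all forecasts, and asked whether another tariff could combine their strengths. We study this question over all bounded tariffs that depend only on metered loads. As in their model, risk-neutral consumers share a forecast and freely shift $R$ units of load over $T$ periods. The provider evaluates the random peak by a law-invariant convex risk measure. Our main result is that some tariff has Nash equilibria, all of them optimal, for every forecast in any given bounded range if and only if the measure is the expected peak or an entropic risk $\beta^{-1}\log\E e^{\beta P}$. For $T\ge3$ we also determine which measures can be minimized approximately: those whose weight $\sigma$ on vanishingly rare events is zero. For a class that includes all spectral measures, the least regret a tariff can guarantee, over arbitrarily large load ranges, is exactly $R\min(\sigma/2,1/T)$. Anytime peak pricing is minimax optimal whenever $\sigma\ge 2/T$. For the worst-case peak, we find the exact tradeoff between performance with known and with uncertain loads, which shows that no such tariff has the strengths of both mechanisms.
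\end{abstract}

\section{Introduction}

Power grids are built for their busiest hour, and a growing share of demand can be moved out of it. Providers encourage this with demand charges. Under \emph{anytime peak pricing} (AP), the charge is levied on a consumer's own largest load. Under \emph{coincident peak pricing} (CP), it is levied on the consumer's load when the system peaks. Either tariff stays in force for years, while the forecasts to which consumers respond change from one billing period to the next. A tariff must therefore work for many forecasts at once.

Shah and Marden \cite{SM} compared the two tariffs by the worst-case peak they induce in equilibrium. CP is optimal when the inflexible load is known, but can lose to AP when that load is random. They asked whether some mechanism keeps the advantages of both for general distributions. As a candidate they proposed \emph{progressive peak pricing} (PP), and left open whether it always does at least as well as CP.

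This paper addresses the question behind theirs: what can pricing achieve at all? We keep their market, in which risk-neutral consumers with a common forecast shift a total of $R$ units over $T$ periods. Each bill may be any bounded function of all meter readings. The provider may judge the random peak by any law-invariant convex risk measure, such as its mean, its conditional value-at-risk (CVaR), or its worst case.

Our main result, Theorem \ref{thm:exact}, identifies the measures that a tariff can make consumers minimize exactly, in Nash equilibrium and for every forecast. For any number of consumers and any $T\ge2$, they are the entropic measures $\beta^{-1}\log\E e^{\beta P}$, with the mean as the case $\beta=0$. A charge that is exponential in the peak implements them.

For any other measure one must ask how close a tariff can come. Theorem \ref{thm:regret} gives sharp bounds for $T\ge3$ in terms of one number, the weight $\sigma$ that the measure puts on vanishingly rare events. The regret can be made arbitrarily small if and only if $\sigma=0$. For all spectral measures the minimax regret is $R\min(\sigma/2,1/T)$. Once $\sigma\ge2/T$, no tariff has a better guarantee than AP, although AP ignores the state of the grid. These values refer to arbitrarily large ranges of inflexible load. Theorem \ref{thm:worst} returns to the worst-case peak and answers both questions of \cite{SM} in the negative.

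Earlier equilibrium analyses of demand charges treat particular tariffs. They include studies of the incentives created by CP \cite{Baldick,Philpott}, of its efficiency when shifting is costly \cite{CSX}, and of learning and forecast signals under CP \cite{Zhang}. We know of no earlier result that covers all tariffs in the model of \cite{SM}. Our methods are closer to the theory of forecast elicitation, from which we take two ideas. The distributions for which a report is optimal form a convex set \cite{Osband,Gneiting}, and expected scores cannot detect tail properties \cite{BS}. Entropic measures have been characterized by associativity \cite{HLP}, by time consistency \cite{KS}, as the measures that are both elicitable and Bayes \cite{EMWW}, and by an independence axiom \cite{BLV}. These are conditions on the \emph{values} of the measure. Implementability concerns only the \emph{location of its minimizer} in one scheduling problem, and deriving associativity from this is the main step of our proof. The gap between our exact and approximate results parallels that between Nash and virtual implementation \cite{Maskin,AS}.

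Section \ref{sec:model} describes the market, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. \textbf{The Appendix contains the proofs.}

\section{Electricity Market Model}\label{sec:model}

We use the market of \cite{SM}, with a connection limit added so that action sets are compact.

\vspace{.2cm}
\noindent\textbf{\emph{-- Flexible users:}} There are $N\ge1$ Players and $T\ge2$ periods. Player $i$ needs $r_i>0$ units and chooses an action in
\begin{equation}\label{eq:actions}
\mathcal{A}_i\triangleq\Big\{a_i\in[0,\bar r]^T \,\Big|\, \textstyle\sum_t a_i^t\ge r_i\Big\},
\end{equation}
where $\bar r\ge\max_i r_i$ is arbitrary. Let $R=\sum_i r_i$ and $C=N\bar r$. The \emph{schedule} of a profile $a$ is $A=\sum_i a_i\in[0,C]^T$. Every point of
\[
\Delta\triangleq\{A\in\mathbb{R}^T_{\ge0}\mid \textstyle\sum_t A^t=R\}
\]
is a feasible schedule, and every feasible schedule dominates a point of $\Delta$ coordinatewise.

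\vspace{.2cm}
\noindent\textbf{\emph{-- Inflexible users:}} The baseline load $b$ lies in $[0,H]^T$, where the provider knows $H$. It is drawn from a distribution $B$, the \emph{forecast}, which the Players know. The peak demand is
\[
P(A;b)\triangleq\max_{t}\,(b^t+A^t).
\]

\vspace{.1cm}
\noindent\textbf{\emph{-- Pricing mechanisms:}} A \emph{mechanism} $\M$ is a collection of bounded bills $J_i(a;b)$, measurable in $b$. It may depend on $N$, $T$, the requirements, $H$, and the provider's objective, but not on $B$. We assume no continuity, symmetry, or budget balance. For example, AP, CP, and PP add to a time-of-use cost $\sum_t p^ta_i^t$ the respective charges
\[
p^{\rm D}\max_t a_i^t,\qquad p^{\rm D}a_i^{\hat t},\qquad p^{\rm D}\big(a_i^{\hat t}\big)^{\delta}.
\]
Here $\hat t$ is the first period attaining the peak, $p^t\ge0$, $p^{\rm D}>T\max_tp^t$, and $\delta>1$. A profile is an \emph{$\varepsilon$-Nash equilibrium} at $B$ if no Player can lower their expected bill by more than $\varepsilon$ by deviating. It is a \emph{Nash equilibrium} if this holds with $\varepsilon=0$.

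The provider summarizes the distribution of the peak by one number, in the same units as the peak.

\begin{definition}
A \emph{convex criterion} is a real-valued function $\rho$ of the law of a bounded random variable such that (i) $\rho(c)=c$ for constants $c$, (ii) $X\le Y$ implies $\rho(X)\le\rho(Y)$, and (iii) $\rho(\lambda X+(1-\lambda)Y)\le\lambda\rho(X)+(1-\lambda)\rho(Y)$ for $\lambda\in[0,1]$.
\end{definition}

These are the normalized law-invariant convex risk measures \cite{FS}. The criterion of \cite{SM} is the worst case, $\rho_\infty(X)=\operatorname{ess\,sup}X$. Another is $\mathrm{CVaR}_\alpha$, the mean of the highest $\alpha$-fraction of outcomes, with $\mathrm{CVaR}_0=\rho_\infty$. Averages of $\mathrm{CVaR}_\alpha$ over $\alpha\in[0,1]$ are called \emph{spectral}. The \emph{entropic} criteria are $\rho_0=\E$ and
\[
\rho_\beta(X)\triangleq\beta^{-1}\log\E e^{\beta X},\qquad 0<\beta<\infty.
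\]
The \emph{regret} of a schedule at $B$ is
\[
\Reg(A;B)\triangleq\rho(P(A;b))-\min_{A'\text{ feasible}}\rho(P(A';b)),\quad b\sim B.
\]

\begin{definition}
A mechanism \emph{implements} $\rho$ if, at every forecast on $[0,H]^T$, a Nash equilibrium exists and every Nash equilibrium has zero regret. The criterion is \emph{implementable} if for every $H$ some mechanism implements it.
\end{definition}

To evaluate mechanisms that fall short of this, we follow \cite{SM} and use limits of approximate equilibria.

\begin{definition}
The \emph{equilibrium regret} $\Reg(\M;B)$ is the limit as $\varepsilon\to0^+$ of the supremum of $\Reg(A;B)$ over $\varepsilon$-Nash equilibria at $B$. It is $+\infty$ if for some $\varepsilon>0$ there are none.\footnote{The negative parts of Theorems \ref{thm:exact} and \ref{thm:regret} do not rest on the nonexistence of pure equilibria. Their proofs also apply to mixed equilibria, with regret averaged over the randomization.} The \emph{minimax regret} is
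\[
V(\rho)\triangleq\sup_{H}\ \inf_{\M}\ \sup_{B\text{ on }[0,H]^T}\Reg(\M;B).
\]
\end{definition}

For $\rho=\rho_\infty$, the equilibrium regret is the equilibrium peak demand of \cite{SM} minus the least feasible worst-case peak.

\section{Peak Analysis}\label{sec:results}

We treat exact minimization first, then approximate minimization, and finally the worst-case peak.

\subsection{Exact Implementation}

\begin{theorem}\label{thm:exact}
Consider a market with any $N\ge1$, $T\ge2$, and requirements $r_1,\dots,r_N$. A convex criterion $\rho$ is implementable if and only if $\rho=\rho_\beta$ for some $\beta\in[0,\infty)$.
\end{theorem}

In particular, the mean is the only implementable spectral criterion. The following example shows the obstruction for CVaR.

\vspace{.1cm}
\noindent\textbf{Example 1: Mixing two forecasts.} Let $N=T=2$, $r_1=r_2=\bar r=6$, and $\rho=\mathrm{CVaR}_{1/2}$. Under $B_1$, the baseline is $(0,20)$. Under $B_2$, it is $(40,0)$ with probability $0.7$ and $(0,60)$ otherwise. Up to constants, the criterion equals $A^2$ at $B_1$ and $0.4A^1+0.6A^2$ at $B_2$. In both cases the only optimal profile puts all load in period $1$. Expected bills are linear in the forecast, so if this profile is an equilibrium at $B_1$ and $B_2$, it is one at $\frac12B_1+\frac12B_2$. There the criterion is $0.7A^1+0.3A^2$ plus a constant, and all load belongs in period $2$.

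\vspace{.1cm}
With several Players, a mechanism could learn about the forecast from the way they divide a schedule among themselves. The example avoids this because a schedule concentrated in one period can be divided in only one way. The proof of Theorem \ref{thm:exact} shows that the incentives at this one profile already force the criterion to be entropic. For the converse we use the following mechanism.

\vspace{.2cm}
\noindent\textbf{\emph{-- Exponential peak pricing}} (EP): Let $\phi_\beta(x)=(e^{\beta x}-1)/\beta$ and $\phi_0(x)=x$. Player $i$ pays
\begin{equation}\label{eq:ep}
J_i^{\rm EP}(a;b)\triangleq\frac{r_i}{R}\,\phi_\beta\Big(\max_t\Big(b^t+\frac{R}{r_i}a_i^t\Big)\Big).
\end{equation}
Each Player is charged for the peak that would result if all flexible load had the shape of their own. Besides implementing $\rho_\beta$, this controls the worst case in the following sense.

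\begin{proposition}\label{prop:ep}
Let $\beta>0$, let $B$ be any forecast, and let $W^*$ be the least feasible worst-case peak at $B$. Every Nash equilibrium of {\rm EP} satisfies
\[
\Prob[P(A;b)\ge W^*+s]\le e^{-\beta s}\qquad\text{for all }s>0 .
\]
Its worst-case peak equals $W^*$ if $b$ is deterministic, and tends to $W^*$ as $\beta\to\infty$ with $B$ fixed.
\end{proposition}

If $B$ has a density, the provider need not know the requirements. It can charge the marginal contribution \cite{MW}
\[
\phi_\beta(P(A;b))-\phi_\beta(P(A-a_i;b)).
\]
Ties then have probability zero, so the game has the differentiable convex potential $\E\phi_\beta(P(A;b))$. By the first-order conditions, its equilibria minimize $\rho_\beta$ for any compact convex action sets (cf.\ \cite{Neyman}). For a small Player this charge is $e^{\beta P}a_i^{\hat t}$ to first order. It is thus CP with a rate that grows with the \emph{system} peak, whereas the rate in PP grows with the Player's own load.

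\subsection{Minimax Regret}

Let $f(q,K)$ be the value of $\rho$ at a variable that equals $K$ with probability $q$ and $0$ otherwise. The \emph{tail weight} of $\rho$ is
\[
\sigma\triangleq\sup_{K>0}\ \inf_{q>0}\ f(q,K)/K\in[0,1].
\]
It is the share of a large spike that the criterion counts however rare the spike is. It equals $1$ for $\rho_\infty$. It equals $0$ for entropic criteria and for $\mathrm{CVaR}_\alpha$ with $\alpha>0$.

\begin{theorem}\label{thm:regret}
Consider a market with any $N\ge1$ and $T\ge3$, and a convex criterion $\rho$ with tail weight $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item {\rm AP} has equilibrium regret at most $R/T$ at every forecast, and
\begin{equation}\label{eq:bounds}
R\min\Big(\frac\sigma2,\frac1T\Big)\le V(\rho)\le\frac RT.
\end{equation}
\item If $\rho=\sigma\rho_\infty+(1-\sigma)\rho'$ for a convex criterion $\rho'$ of tail weight zero, then the lower bound is an equality.
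\item For every $\sigma\in(0,1)$, the upper bound is an equality for some convex criterion of tail weight $\sigma$.
\end{enumerate}
In particular, $V(\rho)=0$ if and only if $\sigma=0$, and {\rm AP} attains $V(\rho)$ whenever $\sigma\ge2/T$.
\end{theorem}

Part (b) covers every spectral criterion, with $\sigma$ the weight it gives to $\mathrm{CVaR}_0$. For $T\ge3$, Theorems \ref{thm:exact} and \ref{thm:regret} therefore divide convex criteria into three classes. Entropic criteria can be minimized exactly. The other criteria with $\sigma=0$ can be minimized to any accuracy but are not implementable. The rest carry an unavoidable loss. The threshold for AP is low: with hourly periods and a $30$-day bill, a weight of $0.28\%$ on the worst case makes it minimax optimal.

\subsection{Worst-Case and Quantile Peaks}

Reliability standards are often stated through a quantile $Q_\alpha(X)=\min\{x\mid\Prob[X\le x]\ge\alpha\}$, where $Q_1=\rho_\infty$. Quantiles with $\alpha<1$ are not convex, but the definitions of regret apply to them unchanged.

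\begin{theorem}\label{thm:worst}
Consider a market with any $N\ge1$ and $T\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every $\alpha\in(0,1]$, $V(Q_\alpha)=R/T$, and {\rm AP} attains it. More generally, if \eqref{eq:actions} is replaced by any nonempty compact subsets of $\mathbb{R}^T_{\ge0}$, and $m^t$ is the least feasible value of $A^t$, then
\begin{equation}\label{eq:general}
V(Q_\alpha)=\min_{A\text{ feasible}}\ \max_t\,(A^t-m^t).
\end{equation}
This value is attained by a mechanism that ignores $b$.
\item Let $\rho=\rho_\infty$, $H\ge2C$, and $\kappa\in[0,R/T]$. Among mechanisms with equilibrium regret at most $\kappa$ at every deterministic baseline, the least value of $\sup_B\Reg(\M;B)$ is
\[
R-(T-1)\kappa .
\]
\item Let $\rho=\rho_\infty$, and let {\rm CP} have equal positive time-of-use rates. Let $B$ be a forecast on $[0,H-2C]^T$ under which the law of $\hat t$ does not depend on the actions and has a unique least likely period. Every mechanism with $\Reg(\M;B)<\Reg({\rm CP};B)$ has $\Reg(\M;B')>\Reg({\rm CP};B')$ at some forecast $B'$.
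\end{enumerate}
\end{theorem}

By (b), a mechanism that is optimal for known baselines has regret at least $R$ at some forecast, which is $T$ times the guarantee of AP. The weakness of CP found in \cite{SM} is therefore shared by every mechanism that has its strength, whether or not the charge is linear. Part (c) concerns forecasts of the kind on which \cite{SM} shows that PP improves on CP. Any such improvement is paid for at another forecast.

\vspace{.1cm}
\noindent\textbf{Example 2: PP can lose to CP.} Take the market of Example 1 with equal time-of-use rates and $\delta=2$. Let $b=(13,0)$ with probability $0.6$ and $b=(0,13)$ otherwise. The Players cannot change $\hat t$. CP induces $A=(0,12)$ and PP induces $A=(4.8,7.2)$, with worst-case peaks $25$ and $20.2$. Now move probability $0.01$ from $(13,0)$ to $(25,0)$. Neither schedule changes, and the peaks become $25$ and $29.8$.

\section{Conclusion}\label{sec:conclusion}

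In the market of \cite{SM}, the entropic criteria are the only convex criteria that a bounded, forecast-independent tariff can implement exactly. For $T\ge3$, approximate minimization is possible precisely when the criterion disregards vanishingly rare events. For the worst-case peak, no such tariff has a better minimax guarantee than anytime peak pricing. A provider who accepts an exponentially small chance of exceeding the best worst-case peak by a given margin can use exponential peak pricing instead.

Several restrictions remain. Theorem \ref{thm:exact} concerns exact equilibria of tariffs based on meter readings, and does not cover mechanisms in which consumers also send reports. Of the nonconvex criteria we have treated only quantiles. Our tariffs are not budget balanced, and their bills can be highly variable, which would matter to risk-averse consumers. Finally, the lower bounds use forecasts with rare spikes, and smaller regret may be possible for restricted families of forecasts.

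\appendix

We write $e_t$ for a unit vector, $\delta_x$ for a point mass, and $w(S)=\sum_{j\in S}w_j$.

\subsection{Preliminaries}

Let $\rho$ be a convex criterion. For $\lambda\in(0,1)$, convexity and (i) give $\rho(X+c)\le\lambda\rho(X/\lambda)+c$. The function $s\mapsto\rho(sX)$ is finite and convex, hence continuous. Letting $\lambda\to1$, and repeating the argument with $-c$, yields
\[
\rho(X+c)=\rho(X)+c .
\]
With monotonicity, this makes $\rho$ $1$-Lipschitz in the supremum norm. Thus $\Reg(\cdot\,;B)$ is continuous, and it is convex because $P(\cdot\,;b)$ is.

For a probability vector $\pi$ on finitely many \emph{scenarios}, let $F_\pi(x)$ be the value of $\rho$ at the variable that equals $x_j$ in scenario $j$. This function is convex and nondecreasing, and $F_\pi(x+c\one)=F_\pi(x)+c$. Hence it is differentiable almost everywhere, and its subgradients are probability vectors. The tail weight controls the mass they put on rare events.

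\begin{claim}\label{cl:weights}
For all $\eta,D>0$ there are $q,K_0>0$ such that the following hold for every $\pi$, every $x$, and every subgradient $w$ of $F_\pi$ at $x$.
\begin{enumerate}[label=(\alph*)]
\item If the entries of $x$ lie in an interval of length $D$ and $\pi(S)\le q$, then $w(S)\le\sigma+\eta$.
\item If $x=y+K\one_S$, where $K\ge K_0$, $\pi(S)>0$, and the entries of $y$ lie in an interval of length $D$, then $w(S)\ge\sigma-\eta$.
\end{enumerate}
\end{claim}

\begin{proof}
In (a), every $K>0$ satisfies
\[
Kw(S)\le F_\pi(x+K\one_S)-F_\pi(x)\le f(q,K)+D.
\]
Take $K=2D/\eta$, and then $q$ with $f(q,K)\le K(\sigma+\eta/2)$. In (b),
\[
Kw(S)\ge F_\pi(x)-F_\pi(y)\ge\inf_{q>0}f(q,K)-D.
\]
Since $f(q,\cdot)$ is convex and vanishes at $0$, the ratio $\inf_qf(q,K)/K$ increases to $\sigma$ as $K\to\infty$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:exact} and Proposition \ref{prop:ep}}

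\subsubsection{Exponential peak pricing}
Put $A_i=(R/r_i)a_i$. Under \eqref{eq:ep}, Player $i$'s expected bill is a strictly increasing function of $\rho_\beta(P(A_i;b))$ alone. The possible values of $A_i$ include $\Delta$, and each dominates a point of $\Delta$. So equilibria exist, and they are the profiles in which every $A_i$ achieves the optimal value of the criterion. The schedule $A=\sum_i(r_i/R)A_i$ is then optimal by convexity. Thus EP implements $\rho_\beta$.

Since $\rho_\beta\le\rho_\infty$, an equilibrium has $\rho_\beta(P(A;b))\le W^*$. This settles the deterministic case of Proposition \ref{prop:ep}, and Markov's inequality gives the tail bound. Let $\bar b^t=\operatorname{ess\,sup}b^t$, so that the worst-case peak is $W=\max_t(\bar b^t+A^t)$. For $s>0$ let $q_s=\min_t\Prob[b^t\ge\bar b^t-s]>0$. Then $\Prob[P(A;b)\ge W-s]\ge q_s$, so
\[
W\le W^*+s+\beta^{-1}\log(1/q_s).
\]
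Letting $\beta\to\infty$ and then $s\to0$ proves Proposition \ref{prop:ep}.

\subsubsection{Necessity}
Let $\rho$ be implementable. Put $\theta=1/T$, and let $a^\circ$ be the profile $a_i^\circ=r_ie_1$.

Fix $H>R$ and a mechanism that implements $\rho$ for this $H$. Given $x\in[R,H]^n$ and $S\subseteq[n]$, define $n$ baseline scenarios by
\[
b_j=\begin{cases}(x_j-R,0,\dots,0)&j\in S,\\ (0,x_j,\dots,x_j)&j\notin S.\end{cases}
\]
Under $a^\circ$ the peak in scenario $j$ is $x_j$. Let $\mathcal{E}(x,S)$ be the set of probability vectors $\pi$ on these scenarios at which $a^\circ$ is a Nash equilibrium.

\begin{claim}\label{cl:test}
The set $\mathcal{E}(x,S)$ is closed and convex. Moreover:
\begin{enumerate}[label=(\alph*)]
\item if some subgradient $w$ of $F_\pi$ at $x$ has $0<w(S)<\theta$, then $\pi\in\mathcal{E}(x,S)$;
\item if $\pi\in\mathcal{E}(x,S)$ and $F_\pi$ is differentiable at $x$ with gradient $w$, then $w(S)\le\theta$.
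\end{enumerate}
\end{claim}

\begin{proof}
Each deviation imposes one weak linear inequality on $\pi$, so the set is closed and convex.

For (a), let $A$ be feasible and $z=\sum_{t\ge2}A^t$. The peak is at least $x_j+A^1-R$ for $j\in S$, and at least $x_j+z/(T-1)$ otherwise. The criterion at $A$ therefore exceeds $F_\pi(x)$ by at least
\[
w(S)\,(A^1+z-R)+\frac{1-Tw(S)}{T-1}\,z .
\]
This is positive unless $A=Re_1$, which forces $a=a^\circ$. An equilibrium exists and is optimal, so it is $a^\circ$.

For (b), take $A=(R-(T-1)y,y,\dots,y)$ with $0<y\le R/T$. Its vector of peaks is $x+y(\one-T\one_S)$. Since $a^\circ$ is optimal, the derivative $1-Tw(S)$ of the criterion at $y=0$ is nonnegative.
\end{proof}

Claim \ref{cl:test} only compares weights with the threshold $\theta$. The next claim shows that such comparisons nearly determine a weight vector with small entries. It is a quantitative analogue of the uniqueness theorem in \cite{Marinacci}.

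\begin{claim}\label{cl:select}
Let $u$ be a probability vector with entries at most $\eta\le\theta/2$, and let $w\ge0$ have total mass $m$. Some set $S$ satisfies $\theta-\eta\le u(S)<\theta$ and
\[
w(S)\ge m\,u(S)+\tfrac{\theta}{4}\,\|w-mu\|_1 .
\]
\end{claim}

\begin{proof}
List the indices with $u_j=0$ first, and the others by decreasing $w_j/u_j$. Consider the initial segments $S$ that contain all of the former. Interpolating the points $(u(S),\,w(S)-mu(S))$ gives a concave function $h$ on $[0,1]$ with $h(0)\ge0$, $h(1)=0$, and $\max h=\frac12\|w-mu\|_1$. By concavity, $h(s)\ge\min(s,1-s)\max h$. The longest initial segment with $u(S)<\theta$ has $\theta/2\le\theta-\eta\le u(S)\le1/2$, and the claim follows.
\end{proof}

We first use the closedness of $\mathcal{E}(x,S)$.

\begin{claim}\label{cl:tail}
The tail weight of $\rho$ is zero.
\end{claim}

\begin{proof}
Suppose $\sigma>0$. Choose $\eta\in(0,\theta/4]$ with $\theta(\sigma-\eta)/2>2\eta$. Take $K\ge1$ large enough for Claim \ref{cl:weights}(b) with $D=1$, and $q\le1$ from Claim \ref{cl:weights}(a) with $D=K$. Let $H=R+K$, and choose $n$ with $1/n\le\min(q/2,\eta)$.

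We use $n$ \emph{ordinary} scenarios with $x_j\in(R,R+1)$ and a set $Z$ of $n$ \emph{spike} scenarios with $x_j=R+K$. Let $\pi_\tau$ give probability $(1-\tau)/n$ to each ordinary scenario and $\tau/n$ to each spike. The function $F_{\pi_0}$ does not depend on the spike coordinates. We may therefore choose the ordinary values so that it is differentiable at $x$, and its gradient $w$ has $w(Z)=0$.

For $0<\tau\le q/2$, let $u_\tau$ be a subgradient of $F_{\pi_\tau}$ at $x$ that is constant on $Z$. One is obtained by averaging any subgradient over the permutations of $Z$. Its entries on $Z$ are at most $1/n\le\eta$. Claim \ref{cl:weights} gives $u_\tau(Z)\ge\sigma-\eta$, and $u_\tau(Z\cup\{j\})\le\sigma+\eta$ for each ordinary $j$. Hence all entries of $u_\tau$ are at most $2\eta$.

Let $u$ be the limit of $u_\tau$ along a sequence $\tau_k\to0$. Then $\|w-u\|_1\ge2u(Z)\ge2(\sigma-\eta)$. Claim \ref{cl:select}, with $2\eta$ in place of $\eta$, gives a set $S$ with $0<u(S)<\theta$ and
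\[
w(S)\ge\theta-2\eta+\theta(\sigma-\eta)/2>\theta .
\]
By Claim \ref{cl:test}, $\pi_{\tau_k}\in\mathcal{E}(x,S)$ for large $k$, while $\pi_0\notin\mathcal{E}(x,S)$. This contradicts closedness.
\end{proof}

The convexity of $\mathcal{E}(x,S)$ now yields associativity. Here we apply $\rho$ directly to laws.

\begin{claim}\label{cl:assoc}
For all finitely supported laws $\mu,\nu$ and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:assoc}
\rho\big(\lambda\mu+(1-\lambda)\nu\big)=\rho\big(\lambda\delta_{\rho(\mu)}+(1-\lambda)\nu\big).
\end{equation}
\end{claim}

\begin{proof}
After a translation, both supports lie in $I=(R+2d,R+4d)$ for some $d>0$. Let $H=R+6d$. Fix $\eta\in(0,\theta/2]$, and take $q$ from Claim \ref{cl:weights}(a) with $D=2d$. By repeating values, represent $\mu$ and $\nu$ on two disjoint blocks of scenarios, with probability vectors $\pi_1,\pi_2$ whose entries are at most $q$. Write
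\[
F_1=F_{\pi_1},\qquad F_2=F_{\pi_2},\qquad F=F_{(\lambda\pi_1,(1-\lambda)\pi_2)}.
\]
Since $\sigma=0$, the subgradients of $F_1$ and $F_2$ at points with entries in $I$ have all entries at most $\eta$.

On the open box where $c$ and the entries of $x$ and $y$ lie in $I$, define
\[
G(x,c,y)=F(z,y),\qquad z=x+(c-F_1(x))\one .
\]
The entries of $z$ lie in $(R,H)$, and $G$ is Lipschitz. The map $(x,c,y)\mapsto(z,y)$ is the measure-preserving shear $c\mapsto c-F_1(x)$ followed by a surjective linear map, so preimages of null sets are null. Hence, for almost every $(x,c,y)$, $F_1$ is differentiable at $x$ and $F$ is differentiable at $(z,y)$.

Fix such a point. Let $u_1=\nabla F_1(x)=\nabla F_1(z)$, and let $u_2$ be a subgradient of $F_2$ at $y$. Write $\nabla F(z,y)=(w_1,w_2)$, where the blocks have masses $m_1+m_2=1$. Apply Claim \ref{cl:select} to $(u_k,w_k)$ in each block to obtain $S_k$, and let $S=S_1\cup S_2$.

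The vector $(u_1,0)$ is a subgradient of $F_{(\pi_1,0)}$ at $(z,y)$, and it gives $S$ a weight in $(0,\theta)$. So $(\pi_1,0)\in\mathcal{E}((z,y),S)$ by Claim \ref{cl:test}(a). The same holds for $(0,\pi_2)$, and by convexity for $(\lambda\pi_1,(1-\lambda)\pi_2)$. Claim \ref{cl:test}(b) now gives
\[
\theta\ge w_1(S_1)+w_2(S_2)\ge\theta-\eta+\tfrac\theta4\|w_1-m_1u_1\|_1 .
\]
By the chain rule, $\nabla_xG=w_1-m_1u_1$. Thus $\|\nabla_xG\|_1\le4T\eta$ almost everywhere. Mollifying $G$ and passing to the limit shows that, everywhere in the box,
\[
|G(x,c,y)-G(x',c,y)|\le4T\eta\,\|x-x'\|_\infty .
\]
Let $x$ and $y$ list the values of $\mu$ and $\nu$, and put $c=F_1(x)=\rho(\mu)$ and $x'=c\one$. Then $G(x,c,y)$ and $G(x',c,y)$ are the two sides of \eqref{eq:assoc}. They differ by at most $8T\eta d$, and $\eta$ is arbitrary.
\end{proof}

The last step is the classical argument of Nagumo, Kolmogorov, and de Finetti \cite{HLP}. We give it in full because strict monotonicity must be derived here.

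\begin{claim}
We have $\rho=\rho_\beta$ for some $\beta\in[0,\infty)$.
\end{claim}

\begin{proof}
First, $f(q,K)\ge qK$. For $q=k/n$, average the $n$ cyclic shifts of the variable on $n$ equally likely scenarios and use convexity. Monotonicity in $q$ gives the general case. Also, $f(q,K)\to0$ as $q\to0$, by Claim \ref{cl:tail}.

Fix $d\ge1$. Let $\mu_q=(1-q)\delta_0+q\delta_d$ and $g(q)=\rho(\mu_q)$. Suppose $g(q)=d$ for some $q<1$. Since $\mu_{q^{k+1}}=q\mu_{q^k}+(1-q)\delta_0$, induction with \eqref{eq:assoc} gives $g(q^k)=d$ for all $k$, which contradicts $g(q^k)\to0$. So $g<d$ on $[0,1)$. Next, $\mu_{q+\tau(1-q)}=(1-\tau)\mu_q+\tau\delta_d$, so \eqref{eq:assoc} gives
\[
g(q+\tau(1-q))-g(q)=f(\tau,d-g(q)).
\]
The right side lies between $\tau(d-g(q))$ and $f(\tau,d)$. Hence $g$ is strictly increasing, and it is continuous on $[0,1)$. It is continuous at $1$ because $qd\le g(q)\le d$.

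Let $U=g^{-1}:[0,d]\to[0,1]$. By \eqref{eq:assoc}, the atoms $\delta_x$ of a finitely supported law on $[0,d]$ can be replaced one at a time by $\mu_{U(x)}$ without changing $\rho$. For such laws, therefore,
\begin{equation}\label{eq:mean}
U(\rho(X))=\E\,U(X).
\end{equation}
Let $s=d/2^k$ with $k\ge1$, and let $\lambda=U(s)/U(2s)\in(0,1)$. Then \eqref{eq:mean} gives $f(\lambda,2s)=s$. Translating by $x\in[0,d-2s]$ and applying \eqref{eq:mean} again gives
\[
U(x+s)=(1-\lambda)U(x)+\lambda U(x+2s).
\]
Successive increments of $U$ on the grid of step $s$ thus have the constant ratio $(1-\lambda)/\lambda$, which we write as $e^{\beta s}$. So $U(x)=\phi_\beta(x)/\phi_\beta(d)$ on that grid. The value $U(d/2)=1/(1+e^{\beta d/2})$ shows that $\beta$ does not depend on $k$. By continuity the formula holds on $[0,d]$, and $\rho=\rho_\beta$ for finitely supported laws on $[0,d]$.

The value $f(1/2,1)$ determines $\beta$, so $\beta$ does not depend on $d$. Since $f(1/2,1)\ge1/2$, we have $\beta\ge0$. Translation and uniform approximation extend the identity to all bounded variables.
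\end{proof}

This completes the proof of Theorem \ref{thm:exact}.

\subsection{Proof of Theorem \ref{thm:regret}}

All remaining lower bounds use the next claim. It requires only that bills be bounded, so it also holds for quantiles and for general action sets.

\begin{claim}\label{cl:chain}
Fix $\M$ and $\eta>0$. Let forecasts $B_0,\dots,B_k$ with finite equilibrium regret be chosen in turn, each sufficiently close in total variation to its predecessor. (The required distance may depend on the earlier choices.) Then a single feasible schedule $A$ satisfies
\[
\Reg(A;B_j)\le\Reg(\M;B_j)+\eta\qquad\text{for all }j.
\]
\end{claim}

\begin{proof}
Let $L>0$ bound all $|J_i|$. Given $B_j$, choose $\varepsilon_j>0$ so that every $\varepsilon_j$-Nash equilibrium at $B_j$ satisfies the $j$th inequality, with $\varepsilon_j\le\varepsilon_{j-1}/2$ if $j\ge1$. Require $B_{j+1}$ to be within total variation $\varepsilon_j/(8L)$ of $B_j$. The gain from any deviation then differs by at most $\varepsilon_j/2$ between the two forecasts. So an $\varepsilon_{j+1}$-Nash equilibrium at $B_{j+1}$ is an $\varepsilon_j$-Nash equilibrium at $B_j$. Take any $\varepsilon_k$-Nash equilibrium at $B_k$.
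\end{proof}

\subsubsection{Part (a)}
Under AP, an action with largest entry $r_i/T+s$ raises the demand charge by $p^{\rm D}s$ relative to the flat action. It saves at most $Ts\max_tp^t$ in time-of-use cost. So the $\varepsilon$-Nash equilibria converge to the flat schedule $A^{\rm f}=(R/T)\one$, as in \cite{SM}. For every $b$ and every feasible $A'$,
\begin{equation}\label{eq:flat}
P(A^{\rm f};b)=\max_tb^t+R/T\le P(A';b)+R/T .
\end{equation}
This proves the upper bound.

For the lower bound, fix $\eta>0$. Take $K_1$ large enough for Claim \ref{cl:weights}(b) with $D=R$. Take $K_2\ge K_1+R$ large enough for it with $D=K_1+R$. Take $q$ from Claim \ref{cl:weights}(a) with $D=K_2$. Let $H=C+K_2$ and
\begin{gather*}
b_0=(0,0,C,\dots,C),\\
b_1=(C+K_1)e_1,\qquad b_2=(C+K_2)e_2 .
\end{gather*}
With $v=\max_{t\ge3}A^t$, the three peaks are $C+v$, $C+K_1+A^1$, and $C+K_2+A^2$. Let $B_0=\delta_{b_0}$ and $B_j=(1-q_j)B_{j-1}+q_j\delta_{b_j}$ for $j=1,2$, where $0<q_j\le q/2$.

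We have $\Reg(A;B_0)=v$. At $B_1$, take a subgradient $w$ at the vector of peaks of the schedule $Re_2$. Claim \ref{cl:weights} gives $|w_1-\sigma|\le\eta$, so
\[
\Reg(A;B_1)\ge w_0v+w_1A^1\ge(1-\sigma)v+\sigma A^1-2\eta C .
\]
At $B_2$, do the same with the schedule $Re_1$. Now $w_2\ge\sigma-\eta$ and $w_1+w_2\le\sigma+\eta$, so $w_1\le2\eta$ and
\begin{align*}
\Reg(A;B_2)&\ge w_0v+w_1(A^1-R)+w_2A^2\\
&\ge(1-\sigma)v+\sigma A^2-4\eta C .
\end{align*}
Let $\M$ have equilibrium regret at most $\gamma<\infty$ at every forecast, and choose $q_1$, $q_2$, and $A$ by Claim \ref{cl:chain}. Averaging the last two bounds and using $A^1+A^2\ge R-(T-2)v$, we obtain
\[
\gamma+\eta+3\eta C\ge\max\big(v,\ \ell(v)\big),
\]
where $\ell(v)=(1-\sigma)v+\frac\sigma2(R-(T-2)v)$. If $v\ge R/T$, the maximum is at least $R/T$. Otherwise $\ell(v)$ lies between $\ell(0)=\sigma R/2$ and $\ell(R/T)=R/T$. Since $\eta$ is arbitrary, \eqref{eq:bounds} follows.

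\subsubsection{Part (b)}
By (a), it suffices to show that $V(\rho)\le\sigma R/2$. We first find a schedule that hedges against the unknown period of the worst case.

\begin{claim}\label{cl:hedge}
For every continuous convex $G:\Delta\to\mathbb{R}$, some $A\in\Delta$ satisfies
\begin{equation}\label{eq:hedge}
\sigma(A^t-A'^t)+G(A)-G(A')\le\sigma R/2
\end{equation}
for all $t$ and all $A'\in\Delta$.
\end{claim}

\begin{proof}
Let $A_t$ minimize $\sigma A^t+G(A)$ over $\Delta$, and let $\psi_t(A)$ be the excess of this function over its minimum. We need $\min_A\max_t\psi_t(A)\le\sigma R/2$. By the minimax theorem, it is enough to bound $\min_A\sum_t\lambda_t\psi_t(A)$ for each probability vector $\lambda$. This minimum is at most
\begin{align*}
\sum_{s,t}\lambda_s\lambda_t\psi_t(A_s)&=\sigma\sum_{s\ne t}\lambda_s\lambda_t(A_s^t-A_t^t)\\
&\le\sigma R\sum_s\lambda_s\max_{t\ne s}\lambda_t ,
\end{align*}
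where the terms in $G$ cancel by symmetry. Let $\lambda_*$ be a largest entry of $\lambda$. In the last sum, its term is at most $\lambda_*(1-\lambda_*)$, and so is the total of the other terms. The sum is therefore at most $1/2$.
\end{proof}

The mechanism is a finite menu of schedules priced by the quadratic scoring rule \cite{Brier}. It follows the standard idea of eliciting a distribution in order to compute a decision from it \cite{FK}.

Fix $H$ and $\eta>0$, and put $D=H+R$. Take $q$ from Claim \ref{cl:weights}(a) applied to $\rho'$. Let $[b]$ be $b$ rounded down to the finite grid $\Gamma=\eta\mathbb{Z}^T\cap[0,H]^T$. Choose $\zeta>0$ so that laws on $\Gamma$ within Euclidean distance $2\zeta$ are within total variation $q$. Let $\pi_1,\dots,\pi_n$ be a $\zeta$-net of the laws on $\Gamma$.

Let $G_k(A)=(1-\sigma)\rho'(P(A;b))$ with $b\sim\pi_k$. By Claim \ref{cl:hedge} and a small perturbation, there are \emph{distinct} $A_1,\dots,A_n\in\Delta$ such that $A_k$ satisfies \eqref{eq:hedge} for $G_k$ up to an additive $\eta$. Set
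\[
J_i(a;b)=\begin{cases}\|\pi_k-\delta_{[b]}\|_2^2&\text{if }a_i=(r_i/R)A_k,\\ 3&\text{if there is no such }k.\end{cases}
\]
Let $B$ be any forecast, and let $\pi$ be the law of $[b]$. Item $k$ has expected bill $\|\pi_k-\pi\|_2^2+1-\|\pi\|_2^2\le2$, whatever the others do. So equilibria exist. For $\varepsilon<\min(1,3\zeta^2)$, each Player in an $\varepsilon$-Nash equilibrium chooses an item with $\|\pi_k-\pi\|_2\le2\zeta$.

Fix such a $k$ and any $A\in\Delta$. Rounding $b$ changes $\rho'(P(A;b))$ by at most $\eta$. The laws $\pi$ and $\pi_k$ can be coupled on a finite space so that they differ with probability at most $q$. By the subgradient inequality and Claim \ref{cl:weights}(a), replacing $\pi$ with $\pi_k$ changes the value by at most $D\eta$ more.

If the worst-case peak of $A_k$ under $B$ occurs in period $t$, it exceeds the worst-case peak of any $A'\in\Delta$ by at most $A_k^t-A'^t$. With \eqref{eq:hedge}, this gives
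\[
\Reg(A_k;B)\le\sigma R/2+\eta+2(1+D)\eta .
\]
The equilibrium schedule is a convex combination of such $A_k$, so it obeys the same bound. Letting $\eta\to0$ proves (b).

\subsubsection{Part (c)}
Let $\rho=\max(\rho_1,\ \sigma\rho_\infty+(1-\sigma)\E)$, which has tail weight $\sigma$. Write $v=\max_{t\ge2}A^t$, and fix $q\in(0,1-\sigma)$. Under $B_0$, let $b=(C+K)e_1$ with probability $q$ and $b=(0,C,\dots,C)$ otherwise. As $K\to\infty$, the first term of the maximum is $C+K+\log q+A^1+o(1)$, uniformly in $A$. The second is at most $2C+(\sigma+q)K$. So for large $K$ we have $\Reg(A;B_0)\ge A^1-qC$.

Choose $K'$ with $\sigma K'>2C+K+1$, and let $H=K'$. Obtain $B_1$ by mixing $(0,K',\dots,K')$ into $B_0$ with a small probability. The first term is then at most $2C+K+1$, so the second is the larger. It equals $(1-\lambda)v+\lambda A^1$ plus a constant, for some $\lambda\in[0,q]$. Comparison with $Re_1$ gives $\Reg(A;B_1)\ge v-2qC$. Since $\max(A^1,v)\ge R/T$, Claim \ref{cl:chain} yields $V(\rho)\ge R/T-2qC$. Letting $q\to0$ proves (c).

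\subsection{Proof of Theorem \ref{thm:worst}}

\subsubsection{Part (a)}
For all feasible $A,A'$ and all $b$,
\[
P(A;b)-P(A';b)\le\max_t\,(A^t-m^t).
\]
Let $a^*$ attain the minimum in \eqref{eq:general}. Quantiles are monotone and commute with translation, so the bills $J_i=\|a_i-a_i^*\|$ give the upper bound.

For the lower bound, let $C>0$ bound all feasible $A^t$. Put $b_t=2tCe_t$ for $t\in[T]$ and $b_*=(2T+2)Ce_1$. The peak at $b_t$ is $2tC+A^t$. These peaks increase strictly with $t$ and lie below the peak at $b_*$. Let $B_1=\alpha\delta_{b_1}+(1-\alpha)\delta_{b_*}$, and obtain $B_{t+1}$ from $B_t$ by moving a small positive mass from $b_t$ to $b_{t+1}$. Under $B_t$, the $\alpha$-quantile of the peak is $2tC+A^t$, so $\Reg(A;B_t)=A^t-m^t$. Claim \ref{cl:chain} now gives \eqref{eq:general}.

For the action sets \eqref{eq:actions} we have $m^t=0$, so the value is $R/T$. AP attains it by \eqref{eq:flat}.

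\subsubsection{Part (b)}
Write $v=\max_{t\ge2}A^t$. Let $B_0$ be the point mass at $(0,C,\dots,C)$, and let $B_1$ mix in $2Ce_1$ with a small probability. Then $\Reg(A;B_0)=v$ and $\Reg(A;B_1)=A^1\ge R-(T-1)v$. Claim \ref{cl:chain} gives the lower bound.

For the upper bound, let $\Delta_\kappa$ consist of the points of $\Delta$ whose entries are at most $R-(T-1)\kappa$. Charge Player $i$ the amount $P((R/r_i)a_i;b)$ if $(R/r_i)a_i\in\Delta_\kappa$, and $H+R+1$ otherwise. Dominant actions exist. For $\varepsilon<1$, every $\varepsilon$-Nash equilibrium has $A\in\Delta_\kappa$, so its regret is at most $\max_tA^t\le R-(T-1)\kappa$.

If $b$ is deterministic, convexity shows that $A$ minimizes the peak over $\Delta_\kappa$ up to $\varepsilon$. Let $A^*\in\Delta$ be optimal and $\lambda=\kappa T/R$. The schedule $(1-\lambda)A^*+\lambda A^{\rm f}$ lies in $\Delta_\kappa$. By convexity and \eqref{eq:flat}, its regret is at most $\lambda R/T=\kappa$.

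\subsubsection{Part (c)}
Call the least likely peak period $1$, and let $B_q=(1-q)B+q\delta_{(0,H,\dots,H)}$. Under CP at $B$, Player $i$'s expected bill is linear in $a_i$, with unique minimizer $r_ie_1$. This action also minimizes the bill in the added scenario, where $\hat t\ne1$. So at $B$ and at each $B_q$ with $q<1$, the $\varepsilon$-Nash equilibria of CP exist and converge to the schedule $Re_1$. For $q\in(0,1)$ we have $\Reg(A;B_q)=v=\max_{t\ge2}A^t$, and hence $\Reg({\rm CP};B_q)=0$.

Suppose that $\M$ is nowhere worse than CP. Then $\Reg(\M;B_q)=0$ for all $q\in(0,1)$. For each $\eta>0$, Claim \ref{cl:chain} gives a schedule with $v\le\eta$ and $\Reg(A;B)\le\Reg(\M;B)+\eta$. This schedule has $A^1\ge R-(T-1)\eta$, so
\[
\Reg(A;B)\ge\Reg(Re_1;B)-(T-1)\eta .
\]
Letting $\eta\to0$ gives $\Reg(\M;B)\ge\Reg({\rm CP};B)$, which proves (c).

\end{document}
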